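\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dH}{d_{\mathrm{Haus}}}

\begin{document}

\title{Fixed-domain lower bounds and estimators for the cell boundaries of Brown-Resnick random fields and their local time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the planar Brown-Resnick random field with semi-variogram $\sigma^2\|x\|^\alpha/2$, the known fixed-domain limits of composite likelihood estimators are proportional to a local time $L$, carried by the cell boundaries $\Gamma$ of the canonical tessellation. Both objects are defined through unobserved spectral functions, and $L$ has been regarded as impossible to estimate. Suppose that one realization is observed at Poisson sites of intensity $N$ in the unit square, and that $(\sigma,\alpha)$ is only known to lie in a compact subset of $(0,\infty)\times(0,1)$. We construct estimators of $L$ and $\Gamma$ whose errors are at most $N^{-(4-\alpha)/8}$ and, in Hausdorff distance, $N^{-\alpha/8}$, up to logarithmic factors. We prove that, on the event $\{L>0\}$, neither exponent can be improved. The lower bounds hold for every $\alpha\in(0,2)$ and for any $O(N)$ sites chosen independently of the field, even if the parameters are known and all the spectral functions are observed at these sites.

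\medskip
\noindent\textit{AMS (2020):} 62M30, 60G70, 60G15, 60J55.
\end{abstract}

\section{Introduction}

A max-stable random field is the pointwise maximum of infinitely many spectral functions, often interpreted as storms, and only this maximum is recorded. The places where the leading storm changes are hidden, and yet they govern the fixed-domain behavior of the usual estimators. In this paper we ask how accurately these places, and the local time that they carry, can be recovered from one realization of a Brown-Resnick field. We begin with short accounts of earlier work on discretely observed level sets and on max-stable fields.

\subsection{Local times and level sets of discretely observed processes}

Jacod (1998) showed that the local time of a diffusion can be approximated from $n$ observations with an error of order $n^{-1/4}$. For fractional Brownian motion, approximations and rates are given by Podolskij and Rosenbaum (2018), Altmeyer (2021) and Jaramillo et al.\ (2021). Lower bounds for symmetric stable processes are due to Altmeyer and Le Gu\'evel (2022). Beliaev and Muirhead (2018) studied how fine a grid must be to reproduce the level sets of a smooth planar Gaussian field. There, errors come from critical values that lie close to the level. In all these works the process whose level set is of interest is itself observed.

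\subsection{Max-stable random fields under fixed-domain asymptotics}

Dombry and Kabluchko (2018) attached a canonical tessellation to a max-stable field, with one cell for each spectral function that reaches the maximum. Robert (2020) found that power variations of one-dimensional Brown-Resnick processes are biased by local times located where the cells meet.

The closest work is that of Chenavier and Robert (2022), who considered the planar field with $\alpha\in(0,1)$, observed at Poisson sites of intensity $N$. By their Theorem 3, normalized sums of squared increments along the Delaunay graph converge in probability to a multiple of a total local time $L$. By their Theorem 4, so do the normalized errors of the composite likelihood estimators of one parameter, the other being known. No speed is given for these convergences. The normalized sums involve the true values of both parameters, and the authors state that the local times cannot be estimated because the spectral functions are latent. This statement is maintained in Chenavier and Robert (2026).

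\subsection{Contributions of the paper}

For $\alpha\in(0,1)$ we determine, up to logarithmic factors, how far such approximations of $L$ can be improved, and we solve the same problem for the set $\Gamma$ of cell boundaries.

First we prove lower bounds, which are valid for all $\alpha\in(0,2)$ on the event $\{L>0\}$. With $O(N)$ sites chosen independently of the field, no statistic approximates $L$ with an error $o(N^{-(4-\alpha)/8})$ (see Theorem \ref{th:lowL}). No random set approximates $\Gamma$ with a Hausdorff error $o(N^{-\alpha/8}(\log N)^{-1/4})$ (see Theorem \ref{th:lowG}). The latter scale is far larger than the spacing $N^{-1/2}$ of the sites. It is due to tiny isolated islands of one cell inside another.

Second, for $\alpha\in(0,1)$ and Poisson sites, we attain both exponents with estimators that use only the maximum and need neither parameter (see Theorem \ref{th:up}). In particular $L$ can be estimated from the data, and the fact that the storms are hidden does not affect the exponents.

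Several devices are borrowed. The decomposition of a Gaussian field into scales of finite range is standard in multiplicative chaos, and the proof of Theorem \ref{th:lowG} adapts the multi-valued map principle of percolation theory. The estimators use Richardson extrapolation and a median over blocks. The signal that they exploit, a deficit of squared increments near $\Gamma$, is the one identified by Podolskij and Rosenbaum (2018), Robert (2020) and Chenavier and Robert (2022). Our proofs do not rely on the theorems of these papers.

\medskip
Section 2 defines $\Gamma$ and $L$, Section 3 describes the estimators, and Section 4 states the results. All the proofs are in the Supplementary Material that follows.

\section{The Brown-Resnick random field and its cell boundaries}

\subsection{Definition of the random field}

Let $\theta=(\sigma,\alpha)\in(0,\infty)\times(0,2)$, $H=\alpha/2$ and $\gamma(x)=\sigma^2\|x\|^\alpha/2$. Let $(W_i)_{i\ge1}$ be independent isotropic fractional Brownian fields on $\R^2$ with semi-variogram $\gamma$ and $W_i(0)=0$. Independently, let $U_1>U_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $u^{-2}\mathrm du$. We put
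\[
Z_i(x)=\log U_i+W_i(x)-\gamma(x),\qquad X(x)=\max_{i\ge1}Z_i(x).
\]
Then $\eta=e^X$ is the Brown-Resnick field of Kabluchko et al.\ (2009), and the sets $\{Z_i=X\}$ are the cells of its canonical tessellation. We write $\C=[-1/2,1/2]^2$ and $Q=[-1,1]^2$, and $|\B|$ denotes the area of $\B$.

\subsection{The cell boundaries and their local time}

Let $\Delta(x)$ be the difference between the two largest values among the $Z_i(x)$. The set of points of $\C$ that belong to at least two cells is
\[
\Gamma=\{x\in\C:\Delta(x)=0\}.
\]
For a Borel set $\B\subset\C$, we define
\begin{equation}\label{eq:L}
L(\B)=\lim_{\delta\to0}\frac1{2\delta}\,|\{x\in\B:\Delta(x)\le\delta\}|,\qquad L=L(\C).
\end{equation}
The limit exists in probability and $\PP[L>0]>0$ (see Section \ref{sec:red}). Splitting $\{\Delta\le\delta\}$ according to the two leading indices shows that $L$ is the sum $\sum_{j}\sum_{k>j}L_{Z_{k\backslash j}}(0)$ of Chenavier and Robert (2022), each density at $0$ being read as a symmetric derivative.

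We compare closed sets with the Hausdorff distance $\dH$. It is $0$ if both sets are empty and $\infty$ if exactly one is.

\section{The local squared increment approach}

\subsection{The sampling scheme and a preliminary estimator}\label{sec:pilot}

In this section $X$ is observed on $P_N\cap\C$, where $P_N$ is an independent Poisson process of intensity $N$. The parameter belongs to a known compact rectangle $\Theta\subset(0,\infty)\times(0,1)$. We fix an integer $J\ge1$ such that $(J+1)\alpha\ge2$ on $\Theta$. We give the sites independent uniform marks in $[0,1]$ and, for $0\le j\le J$, we denote by $P^{(j)}$ the set of sites with mark at most $4^{-j}$. Let $h=N^{-1/2}$ and $h_j=2^jh$.

A \emph{pixel} is an open square with sides parallel to the axes. It \emph{supplies the pair} $\{p,p'\}$ from a point set if $p$ and $p'$ are the only points of that set in the pixel and $\|p-p'\|$ is at least a quarter of its side. For a pixel of side $h_j$ and the set $P^{(j)}$, let $e(\alpha)$ be the mean of $(\|p-p'\|/h_j)^\alpha$, counted as $0$ if no pair is supplied. The function $e$ is smooth and positive, and it depends on neither $j$ nor $N$.

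Cut $\C$ into $\lceil\log N\rceil^2$ equal square blocks. For $j=0,1$, place in each block an array of $n_j\times n_j$ pixels of side $h_j$, with $n_j$ as large as possible. Let $v_j$ be the median over the blocks of $n_j^{-2}\sum(X(p)-X(p'))^2$, where the sum runs over the pairs supplied from $P^{(j)}$. We define $\hat\theta=(\hat\sigma,\hat\alpha)$ by
\[
\hat\alpha=\log_2(v_1/v_0),\qquad \hat\sigma^2=v_0/(h^{\hat\alpha}e(\hat\alpha)),
\]
each coordinate being projected onto the corresponding side of $\Theta$.

\subsection{The estimators of the boundaries and of the local time}

Let $M=\lceil(\log N)^4\rceil$. Given a square $\B$, a point set $\mathcal P$ and a function $g$, cut $\B$ into $4M^2$ equal pixels and put
\[
S^\theta(\B,\mathcal P,g)=\sum_{\{p,p'\}}\left(\frac{(g(p)-g(p'))^2}{\sigma^2\|p-p'\|^\alpha}-1\right),\qquad
\varphi^\theta=\min\left\{1,\left(-M^{-3/2}S^\theta-1\right)_+\right\},
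\]
where the sum runs over the pairs supplied from $\mathcal P$. Thus $\varphi^\theta$ flags the squares in which the increments are abnormally small. Let $\ell_j=Mh_j$, and write $S_j^\theta(x)$ and $\varphi_j^\theta(x)$ for the values at $(x+\ell_jQ,P^{(j)},X)$. They are observable for $x$ in $\C_N=\{x:x+\ell_JQ\subset\C\}$. We estimate $\Gamma$ by
\[
\hat\Gamma_N=\{x\in h\Z^2\cap\C_N:\varphi_0^{\hat\theta}(x)\ge1/2\}.
\]

The flagged area is nearly proportional to $L$, but it also receives contributions from the places where three or more storms compete. We remove them by combining the $J+1$ scales. Define the weights $w_j(\alpha)$ and the constant $c_N(\theta)$ by
\begin{gather}
\sum_{j=0}^Jw_j(\alpha)z^j=\prod_{m=1}^J\frac{z-2^{m\alpha/2}}{1-2^{m\alpha/2}},\label{eq:w}\\
c_N(\theta)=\int_{-\log N}^{\log N}\E_\theta\left[\varphi^\theta(Q,\mathcal P,W_1\vee(W_2+b))\right]\mathrm db,\nonumber
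\end{gather}
where $\mathcal P$ is an independent Poisson process of intensity $M^2$. We estimate $L$ by $\hat L_N=L_N(\hat\theta)$, where
\[
L_N(\theta)=\frac1{c_N(\theta)}\sum_{j=0}^Jw_j(\alpha)\,\ell_j^{-\alpha/2}\int_{\C_N}\varphi_j^\theta(x)\,\mathrm dx .
\]

\section{Main results}

\subsection{Lower bounds for arbitrary sites and estimators}

The lower bounds allow much more information than Section 3. Let $\mathcal D_N$ be a random finite subset of $Q$ with $\E[\#\mathcal D_N]=O(N)$, and let $\zeta_N$ be any auxiliary random variable. We assume that $(\mathcal D_N,\zeta_N)$ is independent of $(Z_i)_{i\ge1}$. An \emph{oracle estimator} is a measurable function of $\theta$, $\mathcal D_N$, $\zeta_N$ and $(Z_i(x):i\ge1,\ x\in\mathcal D_N)$.

\begin{theorem}\label{th:lowL}
Let $\alpha\in(0,2)$ and $r_N=o(N^{-(4-\alpha)/8})$. For any oracle estimators $\tilde L_N$, as $N\to\infty$,
\[
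\PP\left[|\tilde L_N-L|\le r_N,\ L>0\right]\to0 .
\]
\end{theorem}

In particular the convergences to nonzero multiples of $L$ in Theorems 3 and 4 of Chenavier and Robert (2022) cannot be faster than $N^{-(4-\alpha)/8}$. Other weights, other graphs or likelihoods of higher order cannot change this. The exponent can be understood as follows. About $N^{1-\alpha/4}$ squares of side $N^{-1/2}$ meet $\Gamma$, and each carries a local time of order $N^{-1+\alpha/4}$ that the data do not determine. These errors accumulate like independent variables.

\begin{theorem}\label{th:lowG}
Let $\alpha\in(0,2)$ and $r_N=o(N^{-\alpha/8}(\log N)^{-1/4})$. For any oracle estimators $\tilde\Gamma_N$ with values in the closed sets, as $N\to\infty$,
\[
\PP\left[\dH(\tilde\Gamma_N,\Gamma)\le r_N,\ L>0\right]\to0 .
\]
\end{theorem}

Here the mechanism is different. In a square of side $r$, the smallest lead of one storm over the others is within $N^{-\alpha/4}$ of zero with probability of order $N^{-\alpha/4}$. The data then cannot tell whether another storm emerges between the sites. Among $r^{-2}$ squares, this happens many times when $r$ is much smaller than $N^{-\alpha/8}$.

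Some restriction such as $L>0$ is needed in both theorems, since the estimators $0$ and $\varnothing$ are exact when one storm leads throughout $\C$.

\subsection{Rates of convergence of the estimators}

\begin{theorem}\label{th:up}
Assume the setting of Section 3, so that $\theta\in\Theta$ and $\alpha\in(0,1)$. With probability tending to $1$ as $N\to\infty$,
\[
|\hat L_N-L|\le N^{-(4-\alpha)/8}(\log N)^{10}\qquad\text{and}\qquad
\dH(\hat\Gamma_N,\Gamma)\le N^{-\alpha/8}(\log N)^{7}.
\]
\end{theorem}

For $\alpha\in(0,1)$ the optimal exponents are therefore $(4-\alpha)/8$ and $\alpha/8$. Their sum is $1/2$: as the field gets rougher, the local time becomes easier to estimate while the set that carries it becomes harder to locate. The random factor in the limits of the composite likelihood estimators can be estimated with an error of smaller order than the error $N^{-\alpha/4}$ of these estimators.

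We have not optimized the logarithmic factors, and the windows are not tuned for practical sample sizes. The exact logarithmic orders, upper bounds for $\alpha\ge1$ and sequentially chosen sites are not treated here.

\appendix
\section*{Supplementary Material}

The constants $c,C>0$ may change from line to line. They may depend on $\theta$, $\Theta$, the constant in $\E[\#\mathcal D_N]=O(N)$ and the integer $K$ introduced below. We write w.h.p.\ for ``with probability tending to $1$''. For a vector $a$, $\Delta(a)$ is the difference between its two largest entries, and $\Delta(a)=\infty$ if it has only one. Besides basic facts on Gaussian measures (Bogachev (1998)), we use three classical inequalities.

\begin{itemize}
\item (\v Sid\'ak (1967)) If $(\xi_k)_{k\ge0}$ is a centered Gaussian family and $E=\{|\xi_k|\le u_k\text{ for all }k\ge1\}$, then $\PP[|\xi_0|\le u_0,\,E^c]\le\PP[|\xi_0|\le u_0]\,\PP[E^c]$.
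\item (Kolmogorov and Rogozin, see Rogozin (1961)) Let $\mathcal Q(Y,\lambda)=\sup_y\PP[y\le Y\le y+\lambda]$. For independent $Y_k$, one has $\mathcal Q(\sum_kY_k,\lambda)\le C(\sum_k(1-\mathcal Q(Y_k,\lambda)))^{-1/2}$.
\item (Janson (1997), Theorem 6.7) A polynomial $Y$ of degree two in Gaussian variables satisfies $\PP[|Y|>u\|Y\|_2]\le Ce^{-cu}$.
\end{itemize}

\section{Reduction to finitely many stationary fields}

\subsection{A Gaussian field with finite range}

Let $\psi\ge0$ be smooth, radial and supported in the disc of radius $1/2$, and let $k_0=\psi*\psi$. By homogeneity we can normalize $\psi$ so that $\int_0^\infty u^{\alpha-1}(k_0(0)-k_0(x/u))\,\mathrm du=\gamma(x)$. Let $G^s$ be the centered stationary Gaussian field with covariance $\int_0^su^{\alpha-1}k_0(x/u)\,\mathrm du$. Its restrictions to sets at mutual distances at least $s$ are independent. We put $G=G^1$ and denote its covariance by $R$. Then $s^{-H}G^s(s\,\cdot)$ has the law of $G$.

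\paragraph{Decomposition at scale $s$.} For $s\le1$ we write $G=G^s+\bar G^s$ with independent terms. For $x\in\R^2$ this gives
\begin{equation}\label{eq:dec}
g(t):=s^{-H}G(x+st)=a+f(t)+\tilde G(t),\qquad t\in Q.
\end{equation}
Here $a=s^{-H}\bar G^s(x)$, $f(t)=s^{-H}(\bar G^s(x+st)-\bar G^s(x))$, and $\tilde G$ is a copy of $G$ independent of $\bar G^s$. The derivatives of $f$ of order $m\ge1$ have variance at most $C_ms^{2m-\alpha}\int_s^1u^{\alpha-1-2m}\mathrm du\le C_m'$. By the Sobolev embedding and Gaussian concentration, uniformly in $s$ and $x$,
\begin{equation}\label{eq:tail}
\PP\Big[\|f\|_{C^2(Q)}+\sup_Q|\tilde G|>u\Big]\le Ce^{-cu^2}.
\end{equation}

\paragraph{Comparison with $W_1$.} We have
\begin{equation}\label{eq:R}
R=R(0)-\gamma+\gamma_1,\qquad \gamma_1(x)=\int_1^\infty u^{\alpha-1}(k_0(0)-k_0(x/u))\,\mathrm du,
\end{equation}
where $\gamma_1$ is smooth and even and $\gamma_1(0)=0$. Hence $W_1$ has the law of $G-G(0)+V$, where $V$ is an independent smooth Gaussian field with semi-variogram $\gamma_1$ and $V(0)=0$.

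\paragraph{Shifts.} The spectral density of $G$ is proportional to $\int_0^1u^{\alpha+1}\hat\psi(u\xi)^2\mathrm du\asymp(1+\|\xi\|)^{-2-\alpha}$. Its Cameron-Martin space is thus the Sobolev space $\mathbb H^{1+H}(\R^2)$, with an equivalent norm $\|\cdot\|_G$. On $Q$ it contains $\mathbb H^2(Q)$ continuously. We use three consequences.

\begin{itemize}
\item[(G1)] On $Q$ we can write $G=G'+\kappa_0\xi$, where $\kappa_0>0$ and $\xi$ is a standard Gaussian variable independent of $G'$. Indeed the constants are in the Cameron-Martin space.
\item[(G2)] On $Q$, every uniform neighborhood of a smooth function has positive probability. If $\PP[G\in E]>0$, then $\PP[G+f\in E]$ is bounded below when $\|f\|_{C^2(Q)}$ is bounded, because $\PP[G\in E]^2\le e^{\|f\|_G^2}\,\PP[G+f\in E]$. The same holds for vectors of independent copies of $G$.
\item[(G3)] Fix a smooth function $0\le\beta\le1$, supported in the interior of $Q$ and equal to $1$ on $Q/2$. Put $\beta_{x,s}=s^H\beta((\cdot-x)/s)$ for $s\le1$. If the squares $x+sQ$ have disjoint interiors, then $\|\sum_xu_x\beta_{x,s}\|_G^2\le C\sum_xu_x^2$. Indeed the $L^2$ and $\mathbb H^2$ norms of the sum are at most $Cs^{H+1}\|u\|$ and $Cs^{H-1}\|u\|$, and we interpolate with exponents $(1-H)/2$ and $(1+H)/2$.
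\end{itemize}

\subsection{Change of measure}\label{sec:red}

Let $G_1,\dots,G_K$ be independent copies of $G$, where $K\ge2$.

\begin{lemma}\label{lem:ac}
On $Q$, the law of $(Z_i)_{i\ge1}$ is absolutely continuous with respect to the law obtained on replacing $(Z_1,\dots,Z_K)$ by an independent vector $(G_1,\dots,G_K)$.
\end{lemma}

\begin{proof}
For $i\le K$ write $Z_i=G_i+(\log U_i-G_i(0))+V_i-\gamma$. Given all the other variables, $(\log U_i)_{i\le K}$ has a Lebesgue density. The law is therefore absolutely continuous with respect to the one in which the terms $\log U_i-G_i(0)$ are replaced by independent standard Gaussian variables $\xi_i$. By \eqref{eq:R}, $\xi_i+V_i-\gamma$ is the sum of $R$ and a smooth function. It belongs to the Cameron-Martin space and is independent of $G_i$, so the Cameron-Martin theorem concludes the proof.
\end{proof}

Since $\E[\sup_Qe^{W_1}]<\infty$, we have $\sup_QZ_i\to-\infty$ a.s. Let $\Omega_K$ be the event that the two largest values are attained among the first $K$ indices everywhere on $\C$. Then $\PP[\Omega_K]\to1$ as $K\to\infty$. The density in Lemma \ref{lem:ac} does not depend on $N$, so a sequence of events whose probabilities vanish under the new law has the same property under the old one. In the lower bounds, $(Z_i)_{i>K}$ can be included in $\zeta_N$. \emph{It is therefore enough to prove the three theorems, for each fixed $K$, when $X$, $\Delta$, $\Gamma$ and $L$ are built from $G_1,\dots,G_K$.}

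In this model, $\I[\Delta(x)\le\delta]$ is a.s.\ the sum over $j<k$ of the indicators that $|G_j(x)-G_k(x)|\le\delta$ and that these two values lead. For $x\ne y$, the values of the fields at $x$ and $y$ have a nondegenerate Gaussian density. Hence $(4\delta\delta')^{-1}\PP[\Delta(x)\le\delta,\Delta(y)\le\delta']$ converges as $\delta,\delta'\to0$, and it is at most $C\|x-y\|^{-H}$. By dominated convergence, the limit \eqref{eq:L} exists in $L^2$, and $\E[L(\B)]$ is a positive multiple of $|\B|$.

Lemma \ref{lem:ac} now gives \eqref{eq:L} in probability for the Brown-Resnick field. If $Z_1$ and $Z_2$ are put in random order, their offsets have a positive density, and the proof of the lemma shows that their law is equivalent to that of $(G_1,G_2)$. Given $(Z_1,Z_2)$, the event $\Omega_2$ has positive probability, because the number of other functions that exceed $Z_1\wedge Z_2$ somewhere on $\C$ is Poisson with a finite mean. Thus $\PP[L>0]>0$ for the Brown-Resnick field too.

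From now on we work with $G_1,\dots,G_K$. We use \eqref{eq:dec} for each field, with the notation $g_i,a_i,f_i,\tilde G_i$ and $a=(a_i)_{i\le K}$. We denote by $\mathcal G_s$ the $\sigma$-field generated by the $\bar G_i^s$, and we put $D_i=G_i-\max_{j\ne i}G_j$.

\section{Proofs of the lower bounds}

\subsection{Counting squares near the boundaries}

A \emph{tile} is a square $x+sQ\subset\C$ with $x\in2s\Z^2$. It is \emph{$A$-critical} if $\Delta(a)\le A$ and $\max_i\|f_i\|_{C^2(Q)}\le A$. This property is $\mathcal G_s$-measurable.

\begin{lemma}\label{lem:count}
Let $s=s_N\to0$, and attach to each tile an event $\mathcal E_x$ determined by the fields on that tile. Assume that for every $A$ there is $c_A>0$ such that, for large $N$, $\PP[\mathcal E_x\mid\mathcal G_s]\ge c_Ap_N$ on the $A$-critical tiles. Assume also that $\lambda_N=p_Ns^{H-2}\to\infty$. Then
\[
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\PP\Big[L>0,\ \sum_x\I[\mathcal E_x]<\varepsilon\lambda_N\Big]=0 .
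\]
\end{lemma}

\begin{proof}
Let $E_x$ be the event that all the $\|f_i\|_{C^2(Q)}$ and $\sup_Q|\tilde G_i|$ are at most $A/4$. On $E_x$, a tile that meets $\Gamma$ is $A$-critical. \v Sid\'ak's inequality gives $\PP[\Delta(y)\le\delta,E_x^c]\le C\delta\,\PP[E_x^c]$ for every $y$. By \eqref{eq:tail}, it follows that $\E[L(x+sQ)\I[E_x^c]]\le Cs^2e^{-cA^2}$.

Given $\mathcal G_s$, each $G_j(y)-G_k(y)$ has a density bounded by $Cs^{-H}$, so that $\E[L(x+sQ)\mid\mathcal G_s]\le Cs^{2-H}$. The part of $\C$ not covered by tiles has area $O(s)$. If $n$ is the number of $A$-critical tiles, we obtain
\[
\E\left[L\,\I[n<s^{H-2}/A]\right]\le C(A^{-1}+e^{-cA^2}+s).
\]
By Markov's inequality, $\limsup_N\PP[L>0,\,n<s^{H-2}/A]\to0$ as $A\to\infty$.

At least a quarter of the critical tiles are at mutual distances at least $2s$, and their events are independent given $\mathcal G_s$. If $n\ge s^{H-2}/A$, Chebyshev's inequality shows that at least $c_A\lambda_N/(8A)$ of them occur, with conditional probability tending to $1$.
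\end{proof}

\subsection{Proof of Theorem \ref{th:lowL}}

Since $N^{-(4-\alpha)/8}=h^{1-H/2}$, we can choose $s=o(h)$ with $r_N=o(s^{1-H/2})$. Write $L_x=L(x+sQ)$.

\paragraph{Step 1: tiles whose local time can be erased.} For a constant $l_0>0$, let $\mathcal E_x^i$ be the event that
\[
L_x\ge l_0s^{2-H},\qquad g_i+\beta>\max_{j\ne i}g_j\ \text{ on }Q,\qquad \Delta(x)\le s^H .
\]
We claim that, for a suitable $l_0$, Lemma \ref{lem:count} applies to $\bigcup_i\mathcal E_x^i$ with $p_N=1$.

By (G2), the event that $|G_1|<1/8$, $|G_2-\beta+1/2|<1/8$ and $G_j<-1$ for $j\ge3$, all on $Q$, has positive probability. On this event $G_2-G_1$ changes sign, so it lies in $(-1/8,1/8)$ on a set of positive area. This field has an occupation density (Geman and Horowitz (1980), Section 22). By Fubini's theorem and Lebesgue's differentiation theorem, there are $|b|<1/8$ and $l_0>0$ such that the event keeps a positive probability when we also require the local time of $G_2-G_1$ on $Q$ at level $b$ to be at least $l_0$. Call the resulting event $E$.

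On an $A$-critical tile, relabel the fields so that $a_1\ge a_2\ge\cdots$. The vector
\[
(g_1-a_1,\ g_2-a_1+b,\ g_3-a_3,\ \dots,\ g_K-a_K)
\]
is a shift of $(\tilde G_i)_i$ by functions of $C^2$ norm at most $2A+1$. By (G2), it belongs to $E$ with conditional probability at least $c_A$. In that case $g_1$ and $g_2$ lead throughout $Q$, and $|g_2-g_1-\beta+1/2|<3/8$. Rescaling multiplies local times by $s^{2-H}$, so $\mathcal E_x^1$ holds. This proves the claim.

\paragraph{Step 2: variables that the oracle does not see.} By (G3) and duality, there is a constant $\kappa>0$ such that $R(y-y')-\kappa^2\sum_x\beta_{x,s}(y)\beta_{x,s}(y')$ is a covariance, the sum running over the tiles. We may therefore write
\[
G_i=G_i'+\kappa\sum_x\xi_x^i\beta_{x,s},
\]
where the $\xi_x^i$ are independent standard Gaussian variables, independent of $G_i'$. Call a tile \emph{empty} if it contains no site. Let $\mathcal F^i$ be generated by $\mathcal D_N$, $\zeta_N$, $(G_j)_{j\ne i}$, $G_i'$ and the $\xi_x^i$ of the non-empty tiles. The estimator is $\mathcal F^i$-measurable. Given $\mathcal F^i$, the variables $L_x$ of the empty tiles are independent, and $L$ is their sum plus a constant.

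Call a tile \emph{$(i,u)$-erasable} if $G_i'+\kappa u\beta_{x,s}>\max_{j\ne i}G_j$ on it. This property is $\mathcal F^i$-measurable. For an empty erasable tile,
\begin{equation}\label{eq:atom}
\PP[L_x=0\mid\mathcal F^i]\ge\PP[\xi_x^i\ge u]>0 .
\end{equation}
A tile is erasable if $\mathcal E_x^i$ holds and $\xi_x^i\le u-1/\kappa$. The event $\mathcal E_x^i$ implies $\Delta(x)\le s^H$. By \v Sid\'ak's inequality, the mean number of non-erasable tiles on which $\mathcal E_x^i$ holds is thus at most $Cs^{H-2}\PP[|\xi_x^i|>u-1/\kappa]$. The mean number of non-empty tiles on which it holds is at most $CNs^H=o(s^{H-2})$.

Let $n^i$ be the number of empty $(i,u)$-erasable tiles with $L_x\ge l_0s^{2-H}$, and fix $\delta>0$. By Step 1 and Markov's inequality, we can choose $c_1>0$ and then $u$ so that
\[
\limsup_N\PP\big[L>0,\ \max_in^i<c_1s^{H-2}\big]\le\delta .
\]
Put $\bar n^i=\E[n^i\mid\mathcal F^i]$ and $c_2=c_1\delta/K$. The conditional Markov inequality gives $\PP[n^i\ge c_1s^{H-2},\,\bar n^i<c_2s^{H-2}]\le\delta/K$. Hence
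\begin{equation}\label{eq:nbar}
\limsup_N\PP\big[L>0,\ \max_i\bar n^i<c_2s^{H-2}\big]\le2\delta .
\end{equation}

\paragraph{Step 3: anti-concentration.} Let $\lambda=l_0s^{2-H}/2$. An interval of length $\lambda$ misses either $\{0\}$ or $[2\lambda,\infty)$. By \eqref{eq:atom}, conditionally on $\mathcal F^i$, the sum of the $1-\mathcal Q(L_x,\lambda)$ over the empty tiles is at least $\PP[\xi_x^i\ge u]\,\bar n^i$. On $\{\bar n^i\ge c_2s^{H-2}\}$, the Kolmogorov-Rogozin inequality yields
\[
\PP\big[|\tilde L_N-L|\le r_N\mid\mathcal F^i\big]\le C_\delta(1+r_N/\lambda)\,s^{1-H/2}\to0 .
\]
We sum over $i$, use \eqref{eq:nbar} and let $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{th:lowG}}

Write $r=r_N$. Enlarging $r$ if necessary, we assume that $r\ge N^{-\alpha/8}/\log N$. Since $r^2=o(h^H(\log N)^{-1/2})$, we can choose $\rho=o(h)$ with $\rho\ge1/N$ such that
\[
\tau=\rho^H(\log N)^{-1/2}\quad\text{satisfies}\quad \tau/r^2\to\infty .
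\]
Note that $\rho=o(r)$. We use tiles with $s=6r$.

\paragraph{Step 1: isolated near ties.} Let $\mathcal M$ be the set of $y\in\R^2$ such that $0<\Delta(y)\le\tau$ and $y$ is the lexicographically first minimizer of $\Delta$ on the closed disc of center $y$ and radius $3r$. This is a stationary point process. Its points are more than $3r$ away from each other and from $\Gamma$. If a square $\B\subset\C$ of side $r$ contains one of them, then $\min_\B D_i\in(0,\tau]$ for some $i$. By (G1) this has probability at most $C\tau$. The intensity of $\mathcal M$ is therefore at most $C\tau/r^2$.

Let $\mathcal E_x$ be the event that the minimum of $\Delta$ on the tile lies in $(0,\tau]$ and is attained only in $x+sQ/2$. It implies that $x+sQ/2$ contains a point of $\mathcal M$. We claim that Lemma \ref{lem:count} applies with $p_N=\tau s^{-H}$, which tends to $0$.

On an $A$-critical tile, relabel the fields so that $a_1\ge a_2\ge\cdots$, and put $D=g_1-\max_{j\ge2}g_j$. By (G2), with conditional probability at least $c_A$, we have $|g_1-a_1+\beta(2\,\cdot)|<1/8$ and $|g_j-a_j|<1/8$ for $j\ge2$ on $Q$. All the minimizers of $D$ then lie in $Q/2$. Apply (G1) to $\tilde G_1$ to write $D=D'+\kappa_0\xi$. The position of the minimizers depends only on $D'$. Moreover $|\min_QD'|\le C_A$ outside an event of conditional probability $c_A/2$, if $C_A$ is large enough. Integrating over $\xi$, we find that the minimizers lie in $Q/2$ and $\min_QD\in(0,\tau s^{-H}]$ with conditional probability at least $c_A'\tau s^{-H}$. This implies $\mathcal E_x$ and proves the claim.

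Here $\lambda_N=\tau/s^2\to\infty$. The mean number of points of $\mathcal M$ within distance $3\rho$ of a site is at most $CN\rho^2\tau/r^2=o(\lambda_N)$. Let $n$ be the number of tiles for which $x+sQ/2$ contains a point of $\mathcal M$ farther than $3\rho$ from every site. We have shown that
\begin{equation}\label{eq:many}
\PP[L>0,\ n<\lambda_N^{1/2}]\to0 .
\end{equation}

\paragraph{Step 2: invisible moves.} For $z\in\rho\Z^2\cap\C$ and $i\le K$, the \emph{move} $(z,i)$ adds $\tau\beta((\cdot-z)/\rho)$ to $G_i$. Denote this shift of $(G_1,\dots,G_K)$ by $v_{z,i}$. The move is \emph{open} if the square $z+\rho Q$ contains no site, is farther than $2r$ from $\Gamma$ before the move, and meets $\Gamma$ after it.

For large $N$ there are at least $n$ open moves. Indeed, let $y$ be one of the points counted by $n$. Take $z$ with $y\in z+\rho Q/2$, and let $i$ be an index in second position at $y$. The square $z+\rho Q$ lies within distance $3\rho$ of $y$, so the first two conditions hold. After the move, the former leader no longer leads strictly at $y$, but it still does on the boundary of the square. By continuity there is a tie in the square.

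By (G3), $\|v_{z,i}\|_G^2\le C/\log N$, and there are $O(N^2)$ moves. Let $I(v_{z,i})$ be the associated Wiener integrals, and let $\Omega'$ be the event that they are all at most $C_1$ in absolute value. If $C_1$ is a large constant, then $\PP[\Omega']\to1$. For every event $E\subset\Omega'$, the Cameron-Martin formula gives
\begin{equation}\label{eq:CM}
\PP[E+v_{z,i}]=\E\big[\I[E]\,e^{-I(v_{z,i})-\|v_{z,i}\|_G^2/2}\big]\ge c\,\PP[E],
\end{equation}
where the shift leaves $(\mathcal D_N,\zeta_N)$ unchanged.

\paragraph{Step 3: counting preimages.} Let $E_0=\Omega'\cap\{\dH(\tilde\Gamma_N,\Gamma)\le r\}$, and let $E_{z,i}$ be the part of $E_0$ on which $(z,i)$ is open. An open move changes neither $\tilde\Gamma_N$ nor the part of $\Gamma$ outside $z+\rho Q$. For a configuration in $E_{z,i}+v_{z,i}$, the set of points of $\Gamma$ farther than $r$ from $\tilde\Gamma_N$ is therefore non-empty and contained in $z+\rho Q$. A point lies in at most $9$ such squares, so a configuration belongs to at most $9K$ of the sets $E_{z,i}+v_{z,i}$. By \eqref{eq:CM},
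\[
\E\big[n\,\I[E_0]\big]\le\sum_{z,i}\PP[E_{z,i}]\le C\sum_{z,i}\PP[E_{z,i}+v_{z,i}]\le9KC .
\]
Thus $\PP[E_0,\,n\ge\lambda_N^{1/2}]\to0$, and \eqref{eq:many} concludes the proof. \qed

\section{Approximation of the local time by local functionals}

From now on $\theta\in\Theta$, so that $H<1/2$ and $(J+1)H\ge1$. We put
\[
\omega=\min\{1,\,2-5H/2\},\qquad\text{so that}\qquad \omega>1-H/2>3/4 .
\]

Let $F(\mathcal P,g)\in[-1,1]$ be a measurable function of a finite set $\mathcal P\subset Q$ and of a finite family $g=(g_i)$ of continuous functions on $Q$. We call $F$ \emph{admissible} if it has the following two properties.
\begin{itemize}
\item[(F1)] It is invariant under permutations of the $g_i$, under the addition of one constant to all of them, and under the reflection $t\mapsto-t$ of $(\mathcal P,g)$.
\item[(F2)] It vanishes on families with one member. It is unchanged if we delete a member $g_j$ such that $g_j<\max_ig_i-1$ on $Q$.
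\end{itemize}
Below, $\mathcal P$ is an independent homogeneous Poisson process and $\bar F(g)=\E[F(\mathcal P,g)]$. \emph{All the constants in this section are uniform in $F$ and in the intensity of $\mathcal P$.} By (F2), the number
\[
c(F)=\int_\R\E\big[\bar F(W_1,W_2+b)\big]\,\mathrm db
\]
is bounded. Also, $F\ne0$ implies that $|g_j(0)-g_k(0)|\le1+\operatorname{osc}g_j+\operatorname{osc}g_k$ for some $j\ne k$. By \eqref{eq:tail}, for $b\in\R^K$, $\varepsilon\le1$ and $\Lambda\ge1\vee\log(1/\varepsilon)$, we get
\begin{equation}\label{eq:supp}
\PP\big[F(\mathcal P,(b_i+\varepsilon^{-H}G_i(\varepsilon\,\cdot))_{i\le K})\ne0\big]\le C\Lambda\varepsilon^H+Ce^{-c\Lambda^2}\le C\Lambda\varepsilon^H .
\end{equation}

\subsection{Expansion of the mean}

\begin{proposition}\label{prop:exp}
Let $F$ be admissible, $a\in\R^K$, $0<\varepsilon\le1$ and $\Lambda\ge1\vee\log(1/\varepsilon)$. Let $f_1,\dots,f_K$ be deterministic, with $f_i(0)=0$ and $\|f_i\|_{C^2(Q)}\le\Lambda$. Then
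\[
\Psi(\varepsilon):=\E\Big[\bar F\big((\varepsilon^{-H}[a_i+f_i(\varepsilon\,\cdot)+G_i(\varepsilon\,\cdot)])_{i\le K}\big)\Big]
=\sum_{m=1}^{J+1}c_m\varepsilon^{mH}+O(\Lambda^4\varepsilon^{H+\omega}),
\]
uniformly in $a$ and $f$. The coefficients $c_m$ depend only on $a$ and $\bar F$, and they are uniformly bounded. Moreover $c_1=c(F)q(a)$, where $q(a)\ge c$ if $\Delta(a)\le1$.
\end{proposition}

\begin{proof}
The expansion is trivial if $\varepsilon$ is bounded below. It is also trivial if $\Lambda^2\varepsilon^{2-\alpha}>1$, because $H+\omega<4-2\alpha$. We exclude these cases.

Let $\mu$ be the law of $\varepsilon^{-H}G(\varepsilon\,\cdot)$ on $Q$. This is the law of $G^{1/\varepsilon}$, which is the sum of $G$ and an independent field. Its Cameron-Martin norm $\|\cdot\|$ is therefore at most $C\|\cdot\|_{\mathbb H^2(Q)}$. If a law $\nu$ has chi-square divergence $\chi^2$ from $\mu^{\otimes K}$, the Cauchy-Schwarz inequality and \eqref{eq:supp} give
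\begin{equation}\label{eq:CS}
\Big|\int\bar F(\varepsilon^{-H}a+\cdot)\,\mathrm d(\nu-\mu^{\otimes K})\Big|\le C\chi\,(\Lambda\varepsilon^H)^{1/2}.
\end{equation}
We apply this twice with $\chi\le C\Lambda^2\varepsilon^{2-\alpha}$. Each time the error is $O(\Lambda^{5/2}\varepsilon^{2-3H/2})$, which is $O(\Lambda^4\varepsilon^{H+\omega})$.

\emph{Step 1: removing $f$.} Let $v=(\varepsilon^{-H}f_i(\varepsilon\,\cdot))_i$, with even and odd parts $v_e$ and $v_o$. They are orthogonal, since the reflection preserves $\mu$. Taylor's formula gives $\|v_e\|\le C\Lambda\varepsilon^{2-H}$ and $\|v_o\|\le C\Lambda\varepsilon^{1-H}$. By (F1), $\Psi(\varepsilon)$ is the mean of $\bar F(\varepsilon^{-H}a+\cdot)$ under the equal mixture of the shifts of $\mu^{\otimes K}$ by $v_e+v_o$ and $v_e-v_o$. For this mixture,
\[
\chi^2=e^{\|v_e\|^2}\cosh(\|v_o\|^2)-1\le C\Lambda^4\varepsilon^{4-2\alpha}.
\]
By \eqref{eq:CS}, we may take $f=0$.

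\emph{Step 2: exact scaling.} By \eqref{eq:R}, the covariance of $\mu$ is
\[
R(0)\varepsilon^{-\alpha}-\gamma(t-t')+\varepsilon^{-\alpha}\gamma_1(\varepsilon(t-t')).
\]
The last term and its derivatives up to order four are $O(\varepsilon^{2-\alpha})$, and so is its norm in $\mathbb H^2(Q)\otimes\mathbb H^2(Q)$. It thus defines a symmetric operator $\mathsf T$ on the Cameron-Martin space of $\mu$, with Hilbert-Schmidt norm $O(\varepsilon^{2-\alpha})$. Fix $\varepsilon_0$ such that this norm is at most $1/2$ for $\varepsilon\le\varepsilon_0$. Then $R(0)\varepsilon^{-\alpha}-\gamma(t-t')$ is the covariance of a centered Gaussian law $\nu_\varepsilon$ equivalent to $\mu$. Diagonalizing $\mathsf T$, we find for $\nu_\varepsilon^{\otimes K}$ that
\[
\chi^2=\det(\mathrm{Id}-\mathsf T^2)^{-K/2}-1\le C\varepsilon^{4-2\alpha}.
\]
By \eqref{eq:CS}, we may replace $\mu$ by $\nu_\varepsilon$.

Put $y=\varepsilon^H$ and $y_0=\varepsilon_0^H$, and assume that $y\le y_0/2$. A field with law $\nu_\varepsilon$ is the sum of a field with law $\nu_{\varepsilon_0}$ and an independent Gaussian constant. It remains to expand
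\[
\Phi(y)=\E\big[\bar F((z_i/y+B_i)_{i\le K})\big],
\]
where $B_0,B_1,\dots$ have law $\nu_{\varepsilon_0}$, the $z_i-a_i$ are centered Gaussian variables with variance $R(0)(1-y^2/y_0^2)$, and all are independent. Let $\pi_y$ and $\Pi_y$ be the density and the distribution function of $z_i-a_i$.

\emph{Step 3: inclusion-exclusion.} For $I\subset\{1,\dots,K\}$ and $b\in(-\infty,0]^I$, let
\[
\Xi_I(b)=\sum_{I'\subset I}(-1)^{\#(I\setminus I')}\,\E\big[\bar F(B_0,(B_j+b_j)_{j\in I'})\big].
\]
By (F2), $\Xi_\varnothing=0$. Moreover the integrands cancel in pairs as soon as $b_j<-1-\sup|B_0|-\sup|B_j|$ for one $j\in I$. Hence $|\Xi_I(b)|\le Ce^{-c\|b\|^2}$. We distinguish the index $i$ of the largest $z_i$, set $z_i=z$ and $z_j=z+yb_j$, and use M\"obius inversion. This gives
\[
\Phi(y)=\sum_i\sum_{I\not\ni i}y^{\#I}\int_\R\int_{(-\infty,0]^I}\Xi_I(b)\,\pi_y(z-a_i)\prod_{j\in I}\pi_y(z+yb_j-a_j)\prod_{j\notin I\cup\{i\}}\Pi_y(z-a_j)\,\mathrm db\,\mathrm dz .
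\]
The right-hand side is defined for $y\in[0,y_0/2]$. Each derivative in $y$ of the integrand is bounded by $Ce^{-c\|b\|^2-c(z-a_i)^2}$. So $\Phi$ is smooth, its derivatives are bounded uniformly in $a$ and $F$, and $\Phi(0)=0$. Taylor's formula gives the expansion, since $y^{J+2}\le\varepsilon^{H+1}$.

Only singletons contribute to $\Phi'(0)$. The function $b\mapsto\E[\bar F(B_0,B_1+b)]$ is even. Its integral over $\R$ is $c(F)$, because $B_i-B_i(0)$ has the law of $W_1$. Thus $c_1=c(F)q(a)$ with
\[
q(a)=\sum_{i<j}\int_\R\pi_0(z-a_i)\pi_0(z-a_j)\prod_{k\ne i,j}\Pi_0(z-a_k)\,\mathrm dz .
\]
If $\Delta(a)\le1$, the term of the two largest entries is bounded below.
\end{proof}

\subsection{A second moment bound}

For $0<\ell\le2^{-J-2}$, put $\ell_j=2^j\ell$. The windows of Section 3 correspond to $\ell=Mh$. Let $F_j(x)$ be the value of $F$ at the set $\ell_j^{-1}(P^{(j)}-x)\cap Q$ and the family $(\ell_j^{-H}G_i(x+\ell_j\,\cdot))_{i\le K}$. The intensity of this set does not depend on $j$. With the weights \eqref{eq:w}, and for a Borel set $\B\subset\C$, let
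\[
Y(x)=\sum_{j=0}^Jw_j\ell_j^{-H}F_j(x),\qquad T_\ell(F)=\int_\B Y(x)\,\mathrm dx .
\]

\begin{proposition}\label{prop:var}
For every admissible $F$, uniformly in $\B$,
\[
\|T_\ell(F)-c(F)L(\B)\|_2\le C\ell^{1-H/2}(\log(1/\ell))^{9/2}.
\]
\end{proposition}

\begin{proof}
Put $\Lambda=\log(1/\ell)$, and suppose first that $c(F)=0$. By \eqref{eq:supp}, $\E[Y(x)^2]\le C\Lambda\ell^{-H}$. The pairs with $\|x-x'\|<4\ell_J$ therefore contribute at most $C\Lambda\ell^{2-H}$ to $\E[T_\ell(F)^2]$.

For the other pairs put $s=\|x-x'\|/4$, so that $\ell_J\le s<1/2$. The squares $x+sQ$ and $x'+sQ$ are more than $s$ apart. Hence $Y(x)$ and $Y(x')$ are independent given $\mathcal G_s$, and by stationarity
\[
|\E[Y(x)Y(x')]|\le\E\big[\E[Y(x)\mid\mathcal G_s]^2\big].
\]
With $a$ and $f$ as in \eqref{eq:dec} and $\varepsilon_j=\ell_j/s$, we have
\[
\E[Y(x)\mid\mathcal G_s]=s^{-H}\sum_jw_j\varepsilon_j^{-H}\Psi(\varepsilon_j).
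\]
We distinguish three cases.
\begin{itemize}
\item The event $\max_i\|f_i\|_{C^2(Q)}>\Lambda$ has probability at most $Ce^{-c\Lambda^2}$, and $|Y|\le C\ell^{-H}$ always.
\item Outside this event, suppose that $\Delta(a)>5\Lambda$. By (F2), $Y(x)=0$ unless some $\sup_Q|\tilde G_i|$ exceeds $\Lambda$. The conditional mean is then $O(\ell^{-H}e^{-c\Lambda^2})$.
\item The remaining case has probability at most $C\Lambda s^H$, since the variance of $\bar G^s$ is bounded below. We apply Proposition \ref{prop:exp}. The term $m=1$ vanishes because $c(F)=0$, and the terms $2\le m\le J+1$ cancel because $\sum_jw_j2^{j(m-1)H}=0$. The conditional mean is then $O(\Lambda^4s^{-H}(\ell/s)^\omega)$.
\end{itemize}
Since $2\omega>2-H$, we obtain
\[
\E[T_\ell(F)^2]\le C\Lambda\ell^{2-H}+C\ell^{-2H}e^{-c\Lambda^2}+C\Lambda^9\int_\ell^1s^{1-H}(\ell/s)^{2\omega}\,\mathrm ds\le C\Lambda^9\ell^{2-H}.
\]

For the general case, consider the admissible functionals $F'=\frac12\I[\Delta(g(0))\le1]$ and $F''=2^{H-1}\I[\Delta(g(0))\le2^{-H}]$. They satisfy $c(F')=c(F'')=1$ and $T_\ell(F'')=T_{\ell/2}(F')$. Since $\sum_jw_j=1$, we also have $T_\ell(F')\to L(\B)$ in $L^2$ as $\ell\to0$. We apply the first case to $F'-F''$ at the scales $\ell,\ell/2,\ell/4,\dots$ and sum the bounds. This proves the proposition for $F'$. Finally we apply the first case to $F-c(F)F'$, divided by a constant.
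\end{proof}

\section{Proof of Theorem \ref{th:up}}

In this section $\Lambda=\log N$ and $\ell=Mh$. The indicator that $\Delta(g(t))=0$ for some $t\in Q$ is admissible. We denote it by $\mathrm{hit}(g)$. By \eqref{eq:supp}, for $\varepsilon\le1/e$,
\begin{equation}\label{eq:hit}
\PP[x+\varepsilon Q\text{ meets }\Gamma]\le C\varepsilon^H\log(1/\varepsilon).
\end{equation}
The following two functionals are also admissible:
\[
F_N=\varphi^\theta(Q,\mathcal P,\max_ig_i)\,\mathrm{hit}(g),\qquad
F_N^*=\I\big[\varphi^\theta(Q,\mathcal P,\max_ig_i)=1\big]\,\mathrm{hit}(g).
\]
The statistic $S^\theta$ is unchanged when distances are divided by $\ell_j$ and values by $\ell_j^H$. For $x\in\C_N$, $(F_N)_j(x)$ therefore equals $\varphi_j^\theta(x)$ if $x+\ell_jQ$ meets $\Gamma$, and $0$ otherwise.

\subsection{Level and power of the local test}

\begin{lemma}\label{lem:null}
Consider an array of $n\times n$ pixels of side $h_j$ in $\C$, and let $g$ be $G$ or $W_1$. Let $S$ be the sum, over the supplied pairs, of the terms $(g(p)-g(p'))^2/(\sigma^2\|p-p'\|^\alpha)-1$, with weights in $[0,2]$ that depend only on the sites. Then $\PP[|S|>un]\le Ce^{-cu}$ for all $u>0$.
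\end{lemma}

\begin{proof}
We condition on the sites. By \eqref{eq:R}, the mean of $S$ is $O(n^2h^{2-\alpha})$, which is $O(n)$ since $nh\le1$. The second derivatives of $R$ and $\gamma$ are $O(\|x\|^{\alpha-2})$. Normalized increments in pixels at lattice distance $d$ thus have covariance $O((1+d)^{\alpha-2})$. This is square summable over $\Z^2$ because $\alpha<1$, so the variance of $S$ is $O(n^2)$. The tail bound for Gaussian polynomials concludes the proof.
\end{proof}

On a square that misses $\Gamma$, the field $X$ coincides with one of the $G_i$. Taking $n=2M$, we get for $x\in\C_N$
\begin{equation}\label{eq:false}
\PP\big[S_j^\theta(x)\le-M^{3/2}/2,\ x+\ell_jQ\text{ misses }\Gamma\big]\le Ce^{-c\Lambda^2}.
\end{equation}

\begin{lemma}\label{lem:power}
For large $N$, we have $c(F_N)\ge c(F_N^*)\ge cM^{-H}$ and $|c_N(\theta)-c(F_N)|\le Ce^{-c\Lambda^2}$. Moreover $c_N$ is Lipschitz on $\Theta$ with constant at most $\Lambda^C$.
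\end{lemma}

\begin{proof}
Let $g_b=W_1\vee(W_2+b)$ and $D=W_2-W_1$, so that $2g_b=W_1+W_2+b+|D+b|$. The fields $W_1+W_2$ and $D$ are independent and have the same law. For $d=\|p-p'\|$, it follows that
\[
\sigma^2d^\alpha-\E\big[(g_b(p)-g_b(p'))^2\big]=\E\big[\big((D(p)+b)(D(p')+b)\big)_-\big].
\]
The integral over $b\in\R$ of the negative part is $|D(p)-D(p')|^3/6$, whose mean is a positive multiple of $d^{3H}$. Restricting the integral to $|b|\le b_0$ changes nothing unless $\sup_Q|D|>b_0$. By the Cauchy-Schwarz inequality, it keeps at least half of this mean if $b_0$ is a large constant.

There are on average $cM^2$ supplied pairs, and they have $d\asymp1/M$. Hence $S_b=S^\theta(Q,\mathcal P,g_b)$ satisfies $\int_{-b_0}^{b_0}\E[-S_b]\,\mathrm db\ge cM^{2-H}$. Since $-S_b\le4M^2$, this gives
\[
cM^{2-H}\le4b_0M^{3/2}+4M^2\int_{-b_0}^{b_0}\PP[S_b\le-2M^{3/2}]\,\mathrm db .
\]
As $2-H>3/2$, the last integral is at least $cM^{-H}$.

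If $\mathrm{hit}(W_1,W_2+b)=0$, then $g_b$ is one of the two fields. By Lemma \ref{lem:null} and self-similarity, the probability that this holds and $\varphi^\theta>0$ is at most $Ce^{-c\Lambda^2}$. Also $\E[\mathrm{hit}(W_1,W_2+b)]\le Ce^{-cb^2}$. These two bounds give the first two assertions.

For the last one, use the harmonizable representation, whose kernel is a smooth function of $\theta$ times $(e^{\mathrm it\cdot\xi}-1)\|\xi\|^{-1-\alpha/2}$. It couples the fields so that $\|W_i^\theta(t)-W_i^{\theta'}(t)\|_2\le C\|\theta-\theta'\|$ for $t\in Q$ and $\theta,\theta'\in\Theta$. The maximum is Lipschitz, the increments of $g_b$ are bounded in $L^2$ uniformly in $b$, and the supplied pairs have $d\ge1/(4M)$. Thus $S_b$ is Lipschitz in $\theta$ for the $L^1$ norm, with constant at most $M^C$. Since $\varphi^\theta$ is a Lipschitz function of $S_b$, the assertion follows.
\end{proof}

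\subsection{The effect of estimating the parameters}

Consider a block of Section \ref{sec:pilot}, with $X$ replaced by one of the $G_i$. The sum of the $(\|p-p'\|/h_j)^\alpha$ consists of $n_j^2$ bounded i.i.d.\ terms with mean $e(\alpha)$. Together with Lemma \ref{lem:null}, this shows that the block average equals $\sigma^2h_j^\alpha e(\alpha)$ up to a relative error of $L^2$ norm $O(h\Lambda)$. The largest relative error over all the blocks and all $i$ is $O_\PP(h\Lambda^2)$.

By \eqref{eq:hit}, w.h.p.\ fewer than a quarter of the blocks meet $\Gamma$. Hence $v_j=\sigma^2h_j^\alpha e(\alpha)(1+O_\PP(h\Lambda^2))$, and $\|\hat\theta-\theta\|=O_\PP(h\Lambda^3)$.

In particular $\|\hat\theta-\theta\|\le h\Lambda^4$ w.h.p. On this event, replacing $\theta$ by $\hat\theta$ multiplies each of the non-negative ratios in $S_j^\theta(x)$ by $1+O(h\Lambda^5)$. If $S_j^\theta(x)>-M^{3/2}/2$, both $\varphi_j^\theta(x)$ and $\varphi_j^{\hat\theta}(x)$ then vanish. Otherwise the ratios sum to at most $4M^2$. So w.h.p., for all $j$ and $x\in\C_N$,
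\begin{equation}\label{eq:plug}
|\varphi_j^{\hat\theta}(x)-\varphi_j^\theta(x)|\le Ch\Lambda^7\,\I\big[S_j^\theta(x)\le-M^{3/2}/2\big].
\end{equation}

\subsection{The local time}

Take $\B=\C_N$. By \eqref{eq:false}, $\E|c_N(\theta)L_N(\theta)-T_\ell(F_N)|\le Ce^{-c\Lambda^2}$. Moreover $\E[L-L(\C_N)]\le C\ell$. Proposition \ref{prop:var} and Lemma \ref{lem:power} now give
\[
L_N(\theta)-L=O_\PP\big(M^H\ell^{1-H/2}\Lambda^{9/2}\big)=O_\PP\big(h^{1-H/2}\Lambda^{19/2}\big).
\]
By \eqref{eq:hit} and \eqref{eq:false}, the set $\{x\in\C_N:S_j^\theta(x)\le-M^{3/2}/2\}$ has area $O_\PP(\Lambda\ell^H)$. We combine this with \eqref{eq:plug}, the smoothness of the $w_j$, and the lower and Lipschitz bounds on $c_N$ in Lemma \ref{lem:power}. We get
\[
L_N(\hat\theta)-L_N(\theta)=O_\PP(h\Lambda^C)=o_\PP(h^{1-H/2}).
\]
Since $h^{1-H/2}=N^{-(4-\alpha)/8}$, the first assertion of Theorem \ref{th:up} follows.

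\subsection{The cell boundaries}

By \eqref{eq:plug}, w.h.p.\ $\hat\Gamma_N$ contains every point of $h\Z^2\cap\C_N$ with $\varphi_0^\theta=1$, and only points with $\varphi_0^\theta>0$. By \eqref{eq:false} and a union bound, w.h.p.\ every point of $\hat\Gamma_N$ is within distance $\sqrt2\,\ell$ of $\Gamma$. For the converse, put
\[
s=\ell\Lambda^9,\qquad \rho=s\Lambda^9,\qquad u=5\Lambda\rho^H,\qquad r=1/\lfloor(u\Lambda)^{-1/2}\rfloor .
\]
Then $\rho=o(r)$ and $r\le Ch^{H/2}\Lambda^{1+11H}=o(N^{-\alpha/8}\Lambda^7)$. Cut $\C$ into closed squares of side $r$. It suffices to prove that, w.h.p., each such square $\B$ that meets $\Gamma$ contains a point of $h\Z^2\cap\C_N$ with $\varphi_0^\theta=1$.

\paragraph{Step 1: no square is only just touched.} By (G1), each $\max_\B D_i$ has a bounded density. The probability that $|\max_\B D_i|\le u$ for some $\B$ and $i$ is thus at most $Cu/r^2\le C/\Lambda$. We exclude this event. If $\B$ meets $\Gamma$, two indices $i\ne j$ tie for the lead at some point of $\B$, so that $\max_\B D_i>u$ and $\max_\B D_j>u$. Since $D_i\le-D_j$, the square contains points $p,p'$ with $D_i(p)>u$ and $D_i(p')<-u$.

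By \eqref{eq:tail} and union bounds, the following hold w.h.p.\ for every $k\le K$:
\begin{itemize}
\item[(a)] $\sup_\C|G_k^s|\le\Lambda s^H$;
\item[(b)] $|G_k(y)-G_k(y')|\le\Lambda\rho^H$ for all $y,y'\in\C$ with $\|y-y'\|\le4\rho$;
\item[(c)] $\|f_k\|_{C^2(Q)}\le\Lambda$ in \eqref{eq:dec}, at every $x\in h\Z^2\cap\C$.
\end{itemize}
Let $\bar D_i=\bar G_i^s-\max_{k\ne i}\bar G_k^s$. By (a) and (b), $\bar D_i$ is positive at the points of $\C$ within distance $4\rho$ of $p$, and negative at those within distance $4\rho$ of $p'$.

Let $E_\B$ be the event that (c) holds and that, for some $i$, $\B$ contains two closed discs of radius $\rho$ with $\bar D_i>0$ on one and $\bar D_i<0$ on the other. This event is $\mathcal G_s$-measurable. We have shown that w.h.p.\ it occurs for every $\B$ that meets $\Gamma$.

\paragraph{Step 2: many independent chances of detection.} We condition on $\mathcal G_s$ and suppose that $E_\B$ holds. Translate the segment joining the two centers, perpendicularly to itself, by the multiples of $5s$ that do not exceed $\rho/2$. We obtain at least $c\Lambda^9$ segments. Each of them stays at distance at least $\rho/2$ from the boundary of $\B$ and contains a zero of $\bar D_i$.

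Choose one zero on each segment, and a nearest point $x$ of $h\Z^2$. These points lie in $\B\cap\C_N$ and are at least $4s$ apart. By (c), they satisfy $\Delta(a)\le C\Lambda h/s\le1$.

The events $\{(F_N^*)_0(x)=1\}$ at these points are conditionally independent. By Proposition \ref{prop:exp} with $\varepsilon=\ell/s=\Lambda^{-9}$ and Lemma \ref{lem:power}, each has conditional probability at least
\[
\varepsilon^H\big(cM^{-H}-C\varepsilon^H-C\Lambda^4\varepsilon^\omega\big)\ge c\Lambda^{-13H}\ge c\Lambda^{-7}
\]
for large $N$, where we used $\omega>3/4$ and $H<1/2$. The conditional probability that none of them occurs is therefore at most $e^{-c\Lambda^2}$. Each of them implies $\varphi_0^\theta(x)=1$. A union bound over the $r^{-2}\le N$ squares completes the proof of Theorem \ref{th:up}. \qed

\end{document}
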